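# A Short Proof of the General Error Bounds for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Abdoulahi (2016) showed that value iteration for a finite stochastic shortest path problem, started from a lower bound, can certify its greedy policy whatever the signs of the action costs. If the residual of an auxiliary steps-to-go function is less than one, the policy is proper and its cost has an explicit upper bound. We give a short, self-contained proof of this theorem. Its main step is a one-line check that a backup under the policy cannot increase the proposed bound. The proof needs no earlier error bound and no average-cost theory, and it treats Jacobi and Gauss-Seidel updates together. When the cost-to-go and steps-to-go functions follow the same update scheme, the same check gives a bound that can be much tighter.

## Introduction

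Value iteration and heuristic search generally solve a stochastic shortest path (SSP) problem only in the limit. An algorithm that stops earlier must decide whether its current policy reaches the goal, and how much that policy can cost. The residual, which is the largest increase of a state value in the last iteration, does not settle either question by itself.

Bertsekas (2005) bounds the error in terms of the residual and the expected number of steps taken by the greedy policy. That number is as expensive to compute as the cost of the policy. Hansen and Abdoulahi (2015) replace it by a cheap upper estimate when action costs are positive. Hansen and Abdoulahi (2016) remove the restriction on costs by updating a steps-to-go function alongside the cost-to-go function. Their proof applies the Bertsekas bound twice, once to steps and once to costs. It establishes properness through a result on average cost per stage, and it relies on an appendix to cover Gauss-Seidel updates.

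In this paper, we prove their theorem without estimating the expected number of steps. We add a multiple of the steps-to-go update to the cost-to-go update, choosing the multiple so that it absorbs both residuals. The resulting inequality says that a backup cannot increase the claimed upper bound, and iterating it gives the result. Properness follows by examining a single state. The same argument yields the positive-cost bounds and the version of the theorem needed for heuristic search.

## Stochastic shortest path problem

We use the model of Bertsekas and Tsitsiklis (1991). It has a finite, non-empty set $S$ of non-goal states and a set $G$ of absorbing, cost-free goal states. Each state $i\in S$ has a finite action set $A(i)$. Action $a\in A(i)$ has cost $g_i^a\in\mathbb R$ and leads to state $j$ with probability $P_{ij}^a$. Inequalities between vectors are componentwise.

A policy $\mu$ selects one action for each state. We write $g_i=g_i^{\mu(i)}$ and $P_{ij}=P_{ij}^{\mu(i)}$ for $i,j\in S$. The policy is *proper* if, from every state, it reaches $G$ with positive probability. In that case a path to $G$ of at most $|S|$ steps starts at every state, so all row sums of $P^{|S|}$ are less than one. Hence $P^m\to0$ geometrically, and the expected total cost of the policy is

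$$J_\mu=\sum_{t\ge0}P^tg. \tag{1}$$

The usual assumptions are that some policy is proper and that each improper policy has infinite cost from some state. The only property of the optimal cost-to-go function $J^*$ that our proofs use is $J^*\le J_\mu$.

Iteration $k$ of value iteration computes $J_k$ from $J_{k-1}$ and records the minimizing actions as the *greedy policy* $\mu^k$. The algorithm of Hansen and Abdoulahi (2016) also updates a real-valued *steps-to-go function* $N_k$, using the same actions and unit costs. From now on, $g$ and $P$ refer to $\mu^k$. For each $i\in S$, the two updates are

$$J_k(i)=g_i+\sum_{j\in S}P_{ij}\hat J_{ij},\qquad N_k(i)=1+\sum_{j\in S}P_{ij}\hat N_{ij}, \tag{2}$$

where $\hat J_{ij}\in\{J_{k-1}(j),J_k(j)\}$ and $\hat N_{ij}\in\{N_{k-1}(j),N_k(j)\}$ are the values of state $j$ that are read when state $i$ is backed up. A Jacobi update always reads the old value. A Gauss-Seidel update reads the new value when $j$ precedes $i$. We allow any mixture. The two residuals are

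$$\overline c_k=\max_{i\in S}\,\{J_k(i)-J_{k-1}(i)\},\qquad \overline n_k=\max_{i\in S}\,\{N_k(i)-N_{k-1}(i)\}. \tag{3}$$

Hansen and Abdoulahi assume throughout that value iteration starts from a lower bound on $J^*$, so that all its iterates are lower bounds. We need this only in the form $J_{k-1}\le J^*$.

## Error bounds

We recall the two results on which the original proof is built. Our proof uses neither.

### Bertsekas bounds

Let $N_{\mu^k}(i)$ be the expected number of steps that a proper greedy policy takes to reach $G$ from $i$. For Jacobi updates, Bertsekas (2005, p. 413) shows that

$$J_{\mu^k}(i)\le J_k(i)+\big(N_{\mu^k}(i)-1\big)\,\overline c_k. \tag{4}$$

The appendix of Hansen and Abdoulahi (2016) extends (4) to Gauss-Seidel updates when the residual is non-negative.

### Positive-cost bounds

When every step has a positive cost, a bound on cost also limits the number of steps. This allows $N_{\mu^k}$ to be eliminated from (4).

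**Theorem 1.** (Hansen and Abdoulahi 2015) *Suppose that every action in a non-goal state costs at least $\underline g>0$, that $J_{k-1}\le J^*$, and that $\overline c_k<\underline g$. Then $\mu^k$ is proper and, for all $i\in S$,*

$$J_{\mu^k}(i)\le\frac{(J_k(i)-\overline c_k)\,\underline g}{\underline g-\overline c_k}. \tag{5}$$

## New proof for the general case

The following is the main theorem of Hansen and Abdoulahi (2016), where it is also Theorem 2.

**Theorem 2.** *Consider any SSP problem, with action costs of arbitrary sign. Let $J_k$ and $N_k$ be computed by (2), with $J_{k-1}\le J^*$. If $\overline n_k<1$, then:*

*(a) the greedy policy $\mu^k$ is proper, and*

*(b) for every $i\in S$, the following bounds hold.*

*(i) If $0\le\overline n_k<1$, then*

$$J_{\mu^k}(i)\le J_k(i)+\left(\frac{N_k(i)-\overline n_k}{1-\overline n_k}-1\right)\overline c_k. \tag{6}$$

*(ii) If $\overline n_k\le0$, then*

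$$J_{\mu^k}(i)\le J_k(i)+\big(N_k(i)-1\big)\,\overline c_k. \tag{7}$$

*Proof.* Let $c=\max\{0,\overline c_k\}$ and $n=\max\{0,\overline n_k\}<1$. Whether a value read in (2) is old or new,

$$\hat J_{ij}\ge J_k(j)-c,\qquad \hat N_{ij}\ge N_k(j)-n. \tag{8}$$

(a) Suppose there are states from which $\mu^k$ cannot reach $G$, and let $i$ be one with the smallest value of $N_k$. All successors of $i$ are also such states. Then (2) and (8) give $N_k(i)\ge1+N_k(i)-n$, which contradicts $n<1$.

(b) Let $\lambda=c/(1-n)\ge0$, so that $c+\lambda n=\lambda$, and let $V=J_k+\lambda(N_k-1)$. By (2) and (8),

$$V(i)=g_i+\sum_{j\in S}P_{ij}\big(\hat J_{ij}+\lambda\hat N_{ij}\big)\;\ge\;g_i+\sum_{j\in S}P_{ij}V(j). \tag{9}$$

Substituting (9) into itself gives $V\ge\sum_{t<m}P^tg+P^mV$ for every $m$. By (a) and (1), the right-hand side tends to $J_{\mu^k}$. Thus $J_{\mu^k}\le V$.

If $\overline c_k$ were negative, we would have $V=J_k$, and so $J^*\le J_{\mu^k}\le J_k<J_{k-1}\le J^*$, which is impossible. Hence $c=\overline c_k$, and $V$ is the right-hand side of (6) when $n=\overline n_k$ and of (7) when $n=0$. □

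The lower-bound hypothesis enters only in the last paragraph. Without it, the theorem holds with $\max\{0,\overline c_k\}$ in place of $\overline c_k$.

The proof also works if the steps-to-go update is weakened to $N_k(i)\ge1+\sum_jP_{ij}\hat N_{ij}$. Part (a) is unchanged, and the equality in (9) becomes "$\ge$". This makes the positive-cost bounds a special case.

*Proof of Theorem 1.* Take $N_k=J_k/\underline g$, $N_{k-1}=J_{k-1}/\underline g$ and $\hat N_{ij}=\hat J_{ij}/\underline g$. Since $g_i\ge\underline g$, the weakened update holds, and $\overline n_k=\overline c_k/\underline g<1$. The proof above shows that $\mu^k$ is proper and that $\overline c_k\ge0$. Therefore (6) applies, and it simplifies to (5). □

## Heuristic search and bounds

A heuristic search algorithm backs up only the states that its greedy policy can reach from the start state. The next result corresponds to Corollary 1 of Hansen and Abdoulahi (2016).

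**Corollary 1.** *Let $R\subseteq S$ be the set of non-goal states reachable under $\mu^k$ from a start state $s_0\in S$. Suppose that (2) and $J_{k-1}\le J^*$ hold on $R$, and take the maxima in (3) over $R$ only. If $\overline n_k<1$, then $\mu^k$ reaches $G$ with probability one from every state of $R$, and the bounds of Theorem 2(b) hold on $R$.*

*Proof.* Every successor of a state in $R$ lies in $R\cup G$. The proof of Theorem 2 therefore applies with $R$ in place of $S$. □

The corollary concerns the values $J_k$ and $N_k$ from which the residuals are computed, before any further backups overwrite them.

## Tightening the bounds

The residuals $\overline c_k$ and $\overline n_k$ may be attained at different states. Inequality (9) shows that they can instead be combined state by state.

**Theorem 3.** *Suppose that $\overline n_k<1$, and that in (2) the values $\hat J_{ij}$ and $\hat N_{ij}$ are either both old or both new for each pair $i,j$. Let*

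$$\lambda^*=\max\left\{0,\ \max_{j\in S}\frac{J_k(j)-J_{k-1}(j)}{1-\big(N_k(j)-N_{k-1}(j)\big)}\right\}. \tag{10}$$

*Then $\mu^k$ is proper, and $J_{\mu^k}\le J_k+\lambda(N_k-1)$ for every $\lambda\ge\lambda^*$.*

*Proof.* Properness was shown above without using the lower-bound hypothesis. Let $V=J_k+\lambda(N_k-1)$. If the values read are new, then $\hat J_{ij}+\lambda\hat N_{ij}=V(j)+\lambda\ge V(j)$. If they are old, then

$$\hat J_{ij}+\lambda\hat N_{ij}-V(j)=\lambda\Big(1-\big(N_k(j)-N_{k-1}(j)\big)\Big)-\big(J_k(j)-J_{k-1}(j)\big)\ge0.$$

So (9) holds, and $J_{\mu^k}\le V$ follows as before. □

The hypothesis on (2) is met when both functions use Jacobi updates, or both use Gauss-Seidel updates in the same order. If also $J_{k-1}\le J^*$, then $\lambda^*\le\overline c_k/(1-\overline n_k)$. In this setting, (6) remains valid even for negative $\overline n_k$. If in addition $N_0\ge0$, so that $N_k\ge1$, the bound given by $\lambda^*$ is never worse than that of Theorem 2.

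For an example, take two states with one action each, costing $10$ and $1$. The states loop to themselves with probabilities $0.5$ and $0.9$, and otherwise move to the goal. Two Jacobi iterations from $J_0=N_0=0$ give $J_2=(15,\,1.9)$, $N_2=(1.5,\,1.9)$, $\overline c_2=5$ and $\overline n_2=0.9$. Theorem 2 gives the upper bound $(40,\,46.9)$. Theorem 3, with $\lambda^*=10$, gives $(20,\,10.9)$. The true costs are $(20,\,10)$.

## Comparison of proofs

The table shows what replaces each ingredient of the original proof.

| Task | Hansen and Abdoulahi (2016) | This paper |
|---|---|---|
| Properness | The residual bounds the average cost per stage (Bertsekas 2012) | One state with smallest $N_k$ |
| Bounding $N_{\mu^k}$ | Apply (4) to steps and solve for a bound | Not needed |
| Bounding $J_{\mu^k}$ | Apply (4) to costs and substitute | Iterate (9) |
| Gauss-Seidel updates | A lemma and a theorem in an appendix | Covered by (8) |
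| Negative $\overline n_k$ | A separate monotonicity argument | The same calculation |
| Positive-cost theorem | Its reasoning is reused | Obtained as a special case |

Hansen (2017) gives a later journal treatment of error bounds obtained by bounding the Bertsekas bounds. We were unable to consult its full text, so the table refers only to the conference proof.

The general principles we use are well known.

- That $V\ge g+PV$ certifies an upper bound is the monotonicity argument of dynamic programming. Hansen (2011) uses it for uniformly improvable value functions, and it underlies classical enclosure methods for linear systems (see Schmidt 1965).
- Part (a) is a finite-state form of the drift argument of Foster (1953). For non-negative rewards, Chatterjee et al. (2025) pair a ranking function with an inductive vector to certify upper bounds.
- For non-negative costs, Hansson and Wahlberg (2026) use a drift condition to bound the performance of approximately greedy policies. Like the original proof, they first bound the expected number of steps.
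- The closest precedent we know for the form of $V$ is due to McMahan, Likhachev, and Gordon (2005). They build a monotone upper bound by adding to a cost vector a multiple of a vector of failure probabilities, with the multiple chosen as a maximum of ratios. A maximum of ratios like (10) also appears in sound value iteration (Quatmann and Katoen 2018).

The steps-to-go function and the bounds (6) and (7) are due to Hansen and Abdoulahi. What we add is the observation that these bounds satisfy (9) directly, for either kind of update, together with the refinement in Theorem 3.

## Conclusion

We have shown that the general error bounds of Hansen and Abdoulahi follow from a weighted sum of the two update equations that their algorithm already computes. No estimate of the expected number of steps is required, and the order of the backups plays no role. The positive-cost bounds and the bounds for heuristic search follow from the same inequality. When the two functions share an update scheme, it also gives a refined bound, whose effect on running time we have not tested.
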